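# Protection Adoption Against Stochastic SIS Epidemics on Scale-Free Trees: Where the Degree Threshold Holds and Where It Fails

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the degree-based mean-field model of an SIS epidemic, strategic adoption of partially effective protection follows a degree threshold, and at most one degree class mixes. We study the same game for the stochastic epidemic, without any mean-field closure. The network is the Galton–Watson tree that arises as the local limit of the configuration model, with minimum degree three and power-law exponent $a>2$. The infection rate $\lambda$ does not depend on degree. We prove that Nash equilibria exist and determine all of them to first order as $\lambda\to0$, apart from explicit boundary cases. For $a<5/2$, the mean-field threshold is asymptotically exact at every cost of protection. For $a>5/2$, $a\ne3$, and a fixed cost, no equilibrium has threshold form. Every degree class in a band $(d_0,d_0/\alpha)$ mixes, where $\alpha$ is the relative susceptibility of a protected agent. The band and the limiting strategies do not depend on the cost, although the prevalence does. When the cost scales as a power of $\lambda$, we show that a threshold reappears for both cheap and expensive protection, and we locate it.

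## 1 Introduction

Decentralized containment of an epidemic depends on which agents find protection worth its cost. On a heterogeneous network this is difficult to predict, because the risk an agent faces is correlated with the states of its neighbors. Two lines of work address different halves of the problem.

The first line studies strategic behavior after removing these correlations. Vaccination games have been analyzed under the node-based and degree-based mean-field approximations [2], [3], and reversible protection has been coupled to deterministic epidemic dynamics [4], [5]. Satapathi and Hota [1] consider partially effective protection under the degree-based mean-field (DBMF) approximation [6]. They prove that the endemic equilibrium is unique. In it, susceptible agents protect exactly when their degree exceeds a threshold, and at most one class mixes. Stochastic network games such as [7] instead let agents observe their neighbors.

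The second line studies the stochastic epidemic, or contact process, without behavior. A hub and its neighbors can reinfect each other for a long time [8]–[10], so the epidemic persists on power-law networks at every infection rate [11]. Mountford, Valesin and Yao [12] determine the prevalence up to constant factors. They identify three regimes, separated by the exponents $5/2$ and $3$, and the order of the degree at which hubs sustain the epidemic. Related heuristics appear in [13].

In this paper we solve the game of [1] for the stochastic epidemic at small infection rate. Agents respond to the risk they face *conditional on being susceptible*. We therefore estimate this conditional risk across the range of degrees, uniformly over the strategies of the other agents. The results are as follows.

- Equilibria exist for every infection rate and cost (Theorem 1).
- For $2<a<5/2$, the threshold of [1] is asymptotically correct (Theorem 2).
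- For $a>5/2$, the equilibrium passes from a threshold to a band of mixing classes and back to a threshold as the cost grows (Theorem 3). Boundary values are excluded. Fixed costs lie in the band phase when $a\neq3$.
- For $a>5/2$, $a\ne3$, we compute the equilibrium prevalence unless protection is extremely cheap (Theorem 4).

The band arises from a feedback that the mean-field model omits. Most of a hub's risk comes from neighbors that the hub itself infected, so its own protection lowers its future risk. Hubs in the band protect just enough to stay at the point where this local cycle begins to sustain the epidemic.

The separation of vertices into small and large degrees, and the relay of infection between hubs, follow [11], [12]. Our star estimate refines the exponential supermartingale of Pemantle [8], used also in [10], [14], so that it gives the conditional risk of a hub. To our knowledge, the equilibria of this game have not previously been determined for the stochastic epidemic.

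## 2 Networked SIS Epidemic under Partially Effective Protection

### 2.1 The Stochastic Epidemic

Let $m$ be a degree distribution on $\{3,4,\dots\}$ with every $m_d>0$ and $m_d\sim C_m d^{-a}$, where $a>2$. Define
$$
d^{\rm avg}=\sum_d dm_d,\qquad \hat m_k=\frac{km_k}{d^{\rm avg}},\qquad \bar m(x)=\sum_{k>x}\hat m_k,\qquad \nu=\sum_k(k-1)\hat m_k .
$$
Then $\bar m(x)$ is asymptotic to a constant times $x^{2-a}$, and $\nu<\infty$ exactly when $a>3$.

The network is a random tree whose root $o$ has degree $D\sim m$ and whose other vertices have independent degrees with law $\hat m$. It is the local limit of the configuration model. For constant susceptibility, its root infection probability is the metastable prevalence of the finite graph [12, Theorem 1.3]. All our results concern this tree.

As in the equilibrium of [1], infected agents always protect. We take their transmission rate $\beta_{\mathtt P}$ to be independent of degree. Time is measured so that the recovery rate $\gamma$ becomes one, and $\lambda=\beta_{\mathtt P}/\gamma$.

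Protection multiplies susceptibility by a fixed $\alpha\in(0,1)$. A susceptible agent of degree $d$ is unprotected at each contact independently with probability $z_d$. Its effective susceptibility is
$$
q_d=z_d+\alpha(1-z_d)\in[\alpha,1].
$$
We call $q=(q_d)$ a strategy profile and write $q_v=q_{\deg v}$. Each infected neighbor infects $v$ at rate $\lambda q_v$.

Let $X$ be the upper stationary state of this process, obtained by starting with everyone infected in the distant past. Let $y(v)$ be the probability that $X(v)=1$ given the tree, and set
$$
y_d=\mathbb E[y(o)\mid D=d],\qquad y^{\rm avg}=\sum_d m_dy_d .
$$

### 2.2 Game-Theoretic Protection Adoption

As in [1], agents are myopic and condition on their degree and current infection status. The infection rate faced by an unprotected susceptible agent of degree $d$ is its *hazard*
$$
h_d(q)=\lambda\,\mathbb E\Big[\sum_{w\sim o}X(w)\,\Big|\,X(o)=0,\ D=d\Big].
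$$
In stationarity, infections balance recoveries. With $\phi(x)=x/(1+x)$, this gives
$$
y_d=q_d(1-y_d)h_d,\qquad\text{equivalently}\qquad y_d=\phi(q_dh_d). \tag{1}
$$

Let $L$ be the loss upon infection and $c_{\mathtt P}$ the cost of protection. The payoff is $-L\gamma h_d$ without protection and $-c_{\mathtt P}-L\alpha\gamma h_d$ with it. Put $\theta=c_{\mathtt P}/(\gamma L(1-\alpha))$. A profile is a **Nash equilibrium** if, for every $d$,
$$
h_d(q)<\theta\ \Rightarrow\ q_d=1,\qquad h_d(q)>\theta\ \Rightarrow\ q_d=\alpha. \tag{2}
$$

The DBMF game replaces $h_d$ by $\lambda d\,u_{\rm MF}(q)$. For $a<3$, the number $u_{\rm MF}(q)$ is the unique positive solution of
$$
u=\sum_k\hat m_k\,\phi(\lambda q_kku). \tag{3}
$$
It is continuous and nondecreasing in $q$, so the fixed-point argument for Theorem 1 also yields a DBMF equilibrium $q^*$. We write $u^*=u_{\rm MF}(q^*)$. For $a>3$ and small $\lambda$, equation (3) has no positive solution.

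## 3 Analysis of Equilibrium

**Theorem 1.** *For all $a>2$, $\lambda>0$ and $\theta>0$, a Nash equilibrium exists.*

The proof is in Appendix A.4. From now on $\lambda\to0$ with $m$ and $\alpha$ fixed, and $\ell=\log(1/\lambda)$. We say that the equilibria **have threshold** $d^\dagger=d^\dagger(\lambda)$ if, for each $\varepsilon>0$ and all small $\lambda$, every equilibrium satisfies
$$
q_d=1\ \text{ for } d\le(1-\varepsilon)d^\dagger,\qquad q_d=\alpha\ \text{ for } d\ge(1+\varepsilon)d^\dagger .
$$

### 3.1 Exponents below 5/2

**Proposition 1.** *If $2<a<5/2$, then $h_d(q)/(\lambda d\,u_{\rm MF}(q))\to1$ uniformly in $d$ and $q$.*

The proof is in Appendix A.5.

**Theorem 2.** *Let $2<a<5/2$, and let $\theta=\theta(\lambda)>0$ be arbitrary. The equilibria have the DBMF threshold $d^*=\theta/(\lambda u^*)$. If $d^*\to\infty$, in particular if $\theta$ is fixed, their prevalence is asymptotic to the DBMF prevalence $\sum_d m_d\phi(\lambda q^*_d d u^*)$.*

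*Proof.* Let $q$ be an equilibrium and suppose that $u_{\rm MF}(q)>(1+\varepsilon)u^*$. If $q_d>\alpha$, then $h_d\le\theta$. Proposition 1 then gives $\lambda du^*<\theta$, so $q_d^*=1$. Hence $q\le q^*$, which forces $u_{\rm MF}(q)\le u^*$, a contradiction. The case $u_{\rm MF}(q)<(1-\varepsilon)u^*$ is symmetric.

Thus $h_d\sim\lambda du^*$ uniformly in $d$, and (2) gives the threshold. If $d^*\to\infty$, degrees above $d^*/2$ contribute $o(\lambda u^*)$ to either prevalence. The other degrees contribute asymptotically equal amounts by (1), and these are of order $\lambda u^*$. ∎

### 3.2 Exponents above 5/2

For $\sigma\in[0,2a-5)$ with $\sigma\ne2a-6$, define
$$
K_\sigma=\begin{cases}(2a-5-\sigma)\,\ell,&\sigma>2a-6,\\[2pt] (2a-6-\sigma)\,\ell^2/\log\nu,&\sigma<2a-6,\end{cases}\qquad d_\sigma=\frac{K_\sigma}{\lambda^2}. \tag{4}
$$
In particular, $d_0$ is defined whenever $a>5/2$ and $a\neq3$.

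Let $y(n,p)$ be the infection probability of a root with $n$ children and susceptibility $p\in[\alpha,1]$, when all other vertices follow $q$. Thus $y_d=y(d,q_d)$.

**Proposition 2.** *Let $a>5/2$, let $\sigma$ be as above, and let $\varepsilon\in(0,1)$. There are $\eta>0$ and $\Delta<\infty$ such that the following hold for all small $\lambda$, uniformly in $q$, $n$ and $p$.*

*(a) $h_d\le(1+\varepsilon)\lambda^2d$ for every $d$.*

*(b) If $pn\le(1-\varepsilon)d_\sigma$, then $y(n,p)\le\lambda^{\sigma+\eta}$.*

*(c) Suppose that $q_k=1$ for all $k\le\Delta$ and that $pn\ge(1+\varepsilon)d_\sigma$. If $\sigma>0$, then $y(n,p)\ge\lambda^{\sigma-\eta}$. If $\sigma=0$, then $1-y(n,p)\le(1+\varepsilon)/(p\lambda^2n)$.*

The proof is in Appendix A.6. For $\sigma=0$, it shows that the hazard jumps from nearly zero to about $\lambda^2d$ as $q_dd$ crosses $d_0$. We now state the main result.

**Theorem 3.** *Let $a>5/2$ and $\theta=\lambda^{s+o(1)}$ with $s\in\mathbb R$.*

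*1) Suppose that $s<2a-5$ and $\sigma:=\max(s,0)\neq2a-6$. Put $d_{\rm e}=\theta/\lambda^2$. For each $\varepsilon\in(0,1)$ and all small $\lambda$, every equilibrium satisfies:*

- *$q_d=1$ if $d\le(1-\varepsilon)\max(d_\sigma,d_{\rm e})$;*
- *$q_d=\alpha$ if $d\ge(1+\varepsilon)\max(d_\sigma/\alpha,d_{\rm e})$;*
- *if $(1+\varepsilon)\max(d_\sigma,d_{\rm e})\le d\le(1-\varepsilon)d_\sigma/\alpha$, then class $d$ mixes, and*
$$
\alpha<q_d<1,\qquad h_d=\theta,\qquad \Big|\frac{q_d\,d}{d_\sigma}-1\Big|\le\varepsilon .
$$

*2) Suppose that $2a-5<s<2a-3$ and $a\ne3$. Then the equilibria have threshold $\theta/\big(\lambda\,\bar m(d_0/\alpha)\big)$.*

*Proof of Part 1.* Apply Proposition 2 with accuracy $\varepsilon/4$. By (a), $q_d=1$ for $d\le(1-\varepsilon)d_{\rm e}$. By (b) and (1), the inequality $q_dd\le(1-\varepsilon/2)d_\sigma$ implies $h_d\le2\lambda^{\sigma+\eta}/\alpha<\theta$. Therefore
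$$
q_dd\le(1-\varepsilon/2)d_\sigma\ \Rightarrow\ q_d=1. \tag{5}
$$
In particular $q_k=1$ for $k\le\Delta$, so (c) applies.

Suppose next that $d\ge(1+\varepsilon)d_{\rm e}$ and $q_dd\ge(1+\varepsilon/2)d_\sigma$. If $\sigma>0$, then $h_d\ge y_d\ge\lambda^{\sigma-\eta}>\theta$. If $\sigma=0$, then (c) and (1) give $h_d\ge(1-\varepsilon/2)\lambda^2d>\theta$. Hence, for $d\ge(1+\varepsilon)d_{\rm e}$,
$$
q_dd\ge(1+\varepsilon/2)d_\sigma\ \Rightarrow\ q_d=\alpha. \tag{6}
$$

The first two claims follow. For $d$ in the band, the conclusion of (5) contradicts its hypothesis, and the same is true of (6). So $|q_dd/d_\sigma-1|<\varepsilon/2$. This excludes both $q_d=1$ and $q_d=\alpha$, and (2) gives $h_d=\theta$. ∎

Part 2 and the next theorem are proved in Appendix A.7. Define
$$
\Psi(\theta)=\alpha^{a-2}+(a-2)\int_1^{1/\alpha}\frac{\theta}{\theta+x}\,x^{1-a}\,dx ,
$$
so that $\Psi$ increases from $\Psi(0)=\alpha^{a-2}$ to $\Psi(\infty)=1$.

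**Theorem 4.** *Let $a>5/2$ and $a\neq3$. Suppose that $\theta=\lambda^{s+o(1)}$ with $s<2a-3$, and that $\theta\to\theta_\infty\in[0,\infty]$. Uniformly over equilibria,*
$$
y^{\rm avg}\sim\Psi(\theta_\infty)\,\frac{C_m}{a-2}\,\lambda\,d_0^{\,2-a}.
$$

## 4 Comparison among Degree Distributions and Costs

The table summarizes the theorems, with the boundary cases excluded as above.

| Exponent | Cost $\theta=\lambda^{s+o(1)}$ | Equilibrium as $\lambda\to0$ |
|---|---|---|
| $2<a<5/2$ | any | DBMF threshold $\theta/(\lambda u^*)$ |
| $a>5/2$ | $2a-5<s<2a-3$ | threshold $\theta/(\lambda\bar m(d_0/\alpha))$ |
| $a>5/2$ | $0\le s<2a-5$ and $\theta=o(K_s)$ | mixing band $(d_s,d_s/\alpha)$, with $q_d\sim d_s/d$ |
| $a>5/2$ | $\theta/K_0\to\infty$ | threshold $\theta/\lambda^2$ |

For fixed $\theta$ and $a>5/2$, $a\ne3$, the stochastic game differs from its mean-field version in three ways.

- **Number of mixing classes.** About $(1/\alpha-1)d_0$ classes mix, and this number diverges. Within the band, $y_d\approx\theta/(\theta+d/d_0)$ decreases with degree.
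- **Who protects.** For $5/2<a<3$, the DBMF threshold has order $\lambda^{-1/(3-a)}$, which exceeds the true band by a power of $1/\lambda$. For $a>3$, the DBMF model predicts no epidemic and no protection.
- **Effect of a subsidy.** Reducing $c_{\mathtt P}$ by a fixed factor leaves the limiting strategies unchanged, yet lowers the prevalence by a constant factor. For $a=4$ and $\alpha=1/2$, we have $\Psi(\infty)=1$, $\Psi(1)\approx0.575$ and $\Psi(0)=0.25$. The effect of such a subsidy is therefore invisible in first-order adoption rates.

## 5 Conclusion

At small infection rate and fixed cost, the degree threshold of the mean-field protection game is correct for $a<5/2$. For $a>5/2$, $a\neq3$, it is replaced by a band of hubs that equalize their effective degree $q_dd$. All equilibria share these asymptotics, but we have not proved uniqueness at fixed $\lambda$. The excluded boundary cases, degree-dependent infection rates, finite graphs and learning dynamics for the stochastic game are not treated here.

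## Appendix A: Omitted Proofs

Constants $c,C>0$ may change from line to line. They never depend on $\lambda$ or $q$.

### A.1 Tools for the Stochastic Epidemic

We use the graphical construction with Poisson recovery marks and infection arrows, together with its duality and monotonicity [15]. The Harris inequality states that events increasing in the arrows and decreasing in the recovery marks are positively correlated.

**Duality.** In the dual process $\xi$, an occupied vertex $v$ is vacated at rate one and sends arrows to each neighbor at rate $\lambda q_v$. The number $y(v)$ is the survival probability of the dual started from $v$. The rate of a dual arrow does not depend on the degree of its target.

Let $v_j$ be the first vertex hit at depth $j$, if there is one. It is determined by the degrees and marks at smaller depths. Survival is almost surely equivalent to reaching every depth. Indeed, a dual confined to a finite set dies. If all $v_j$ exist, the conditional Borel–Cantelli lemma shows that some of them stay occupied for arbitrarily long.

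**Correlations.** Balance at $v$ and the Harris inequality give the familiar mean-field upper bound (compare [16])
$$
y(v)\le\phi\Big(\lambda q_v\sum_{w\sim v}y(w)\Big). \tag{7}
$$

**First moments.** On a finite graph with adjacency matrix $A$ and arrow rates at most $\lambda$, the dual from $v$ occupies $w$ for expected time at most $G(v,w)=\sum_{j\ge0}\lambda^jA^j(v,w)$.

**Good vertices.** A *branch* consists of a non-root vertex and its descendants. Let
$$
u=\sum_k\hat m_k\,y(k-1,q_k)
$$
be the probability that the dual started at the top of a branch survives inside that branch.

Fix a depth $r$ and suppress arrows from depth $r$ to depth $r-1$, which can only shrink the dual. For each $w$ at depth $r$, generate the marks in its branch from an independent copy of the construction, started when $w$ is first hit. Call $w$ *good* if the dual from $w$ survives in this copy. The vertices at depth $r$ are then good independently with probability $u$, independently of the degrees and marks above them. Hitting a good vertex implies survival.

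### A.2 Lower Bounds

**Lemma 1.** *For every $\lambda>0$, $y(n,p)\ge\phi\big(p\lambda nu/(1+\lambda)\big)$. In particular, $h_d\ge\lambda du/(1+\lambda)$.*

*Proof.* Let $B\sim{\rm Bin}(n,u)$ count the good children, and put $b=1/(p\lambda)$. The root hits one of them before its first recovery with probability $\mathbb E[B/(b+B)]$. With $B'\sim{\rm Bin}(n-1,u)$, size-biasing and Jensen's inequality give
$$
\mathbb E\frac{B}{b+B}=nu\,\mathbb E\frac1{b+1+B'}\ge\frac{nu}{b+1+nu}.\qquad∎
$$

**Lemma 2.** *Consider a star with $n$ leaves, rate $b\le\lambda$ from the center to each leaf, and rate $\lambda$ back. Put $K=b\lambda n$. Start with only the center occupied, and let $I$ be its total occupied time. For each $\varepsilon\in(0,1)$, all small $\lambda$, all large $K$ and all $T>0$,*
$$
\mathbb P(I<T)\le\frac{1+\varepsilon}{K}+Te^{-(1-\varepsilon)K}.
$$

*Proof.* Fix a small $\tau>0$ and set
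$$
N=(1-\lambda)bn,\quad J=\lfloor(1-\tau)N\rfloor,\quad g=(1-\tau)\lambda,\quad \varrho=\frac1{1+g},\quad w_k=\frac1{(1-\tau)g(N-k)}
$$
for $0\le k\le J$. We may assume that $g\le\tau^2/2$ and that $gN$ is large. Then $w_k\le\tau$, and $b(n-k)\ge N$ for $k\le J$.

Write the state as $(i,k)$, where $i$ indicates the center and $k$ counts occupied leaves. Define
$$
F(0,k)=\varrho^{k\wedge J},\qquad F(1,k)=w_{k\wedge J}\,\varrho^{k\wedge J}.
$$
Let $\mathcal L$ be the generator. For $k\le J$ we have $\mathcal LF(0,k)=k\varrho^k[g-\lambda(1-w_k)]\le0$. For $k>J$, clearly $\mathcal LF(0,k)\le0$.

For $k<J$, we have $w_{k-1}\le w_k$ when $k\ge1$, and $w_{k+1}\le w_k(1+1/(\tau N))$. Consequently
$$
\varrho^{-k}\mathcal LF(1,k)\le1+kgw_k+Nw_k\Big(-g\varrho+\frac1{\tau N}\Big)\le1-w_k\Big[g(N-k)-g^2N-\frac1\tau\Big]\le0 .
$$
The last step uses $g^2N+1/\tau\le\tau^2gN\le\tau g(N-k)$. For $k\ge J$,
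$$
\mathcal LF(1,k)\le\varrho^J(1+Jgw_J)\le(1+1/\tau)\varrho^J .
$$

Stop at extinction or when the center has been occupied for total time $T$. Since $F\ge0$ and $F(0,0)=1$, Dynkin's formula gives
$$
\mathbb P(I<T)\le w_0+(1+1/\tau)\varrho^JT .
$$
Finally, $w_0=1/((1-\tau)^2(1-\lambda)K)$ and $\varrho^J\le e^{-(1-3\tau)K}$. Choose $\tau$ small in terms of $\varepsilon$. ∎

**Lemma 3.** *Let $\lambda\le1$ and let $x_0,\dots,x_r$ be a path. Suppose that $x_0$ is occupied during a set of times of measure at least $T$. Suppose this set is independent of the forward arrows along the path and of the recoveries at $x_1,\dots,x_{r-1}$. Then $x_r$ is missed with probability at most $\exp\{-(T/r)(\alpha\lambda/15)^r\}$.*

*Proof.* Condition on the set of times, and let $t_j$ be its measure in $[j,j+1)$. Require an arrow $x_0\to x_1$ in that part of the set. For $1\le i<r$, also require no recovery at $x_i$ during $[j+i-1,j+i+1)$ and an arrow $x_i\to x_{i+1}$ during $[j+i,j+i+1)$.

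This event has probability at least $t_j(\alpha\lambda/15)^r$. The events with $j$ in one residue class modulo $r$ are independent, and some class has $\sum t_j\ge T/r$. ∎

**Lemma 4.** *For small $\lambda$ and every $q$, we have $u\ge\underline u:=\tfrac12\bar m(\lambda^{-2}\ell^3)=\lambda^{2a-4+o(1)}$.*

*Proof.* Let $u^{(R)}$ be the probability that the dual in a branch descends $R$ levels. Then $u^{(0)}=1$ and $u^{(R)}\downarrow u$. Put $r=\lceil2a\ell/\log2\rceil$. It suffices to show that $u^{(R)}\ge\underline u$ implies $u^{(R+r)}\ge\underline u$.

With probability $2\underline u$, the top vertex has degree above $\lambda^{-2}\ell^3$. In that case reserve one child, and use $\lceil\lambda^{-2}\ell^3/2\rceil$ others as the leaves of a star with all rates reduced to $\alpha\lambda$. This star has $K\asymp\ell^3$, so Lemma 2 gives $I\ge e^{K/2}$ with probability $1-o(1)$.

The reserved child leads to at least $2^{r-1}\gg1/\underline u$ vertices at depth $r$. With probability $1-o(1)$, one of them is good, where good now means descending $R$ further levels. Since $r\ell=O(\ell^2)$, Lemma 3 shows that it is hit with probability $1-o(1)$. These estimates are uniform in $R$, which completes the induction. ∎

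### A.3 Upper Bounds

Fix a small $\delta>0$ and put
$$
M=\lambda^{-2+\delta},\qquad \lambda'=\frac{\lambda}{1-2\lambda^\delta},\qquad \nu_M=\sum_{k\le M}(k-1)\hat m_k .
$$
For small $\lambda$ we have $\lambda\lambda'M\le2\lambda^\delta$. Call a non-root vertex *small* if its degree is at most $M$, and *large* otherwise. Let $u^+$ be the largest fixed point in $[0,1]$ of
$$
\Gamma(x)=\bar m(M)+\sum_{k\le M}\hat m_k\,\phi\big(\lambda'q_k(k-1)x\big).
$$

**Lemma 5.** *For every $d$, $h_d\le\lambda d(u^++\lambda'y_d)$. Moreover, a given child $w$ of the root satisfies*
$$
\mathbb E[y(w);\,w\text{ small}\mid D=d]\le\lambda'\nu_Mu^++\lambda'y_d. \tag{8}
$$

*Proof.* For non-root $v$ set $\zeta_0(v)=1$. Set $\zeta_{R+1}(v)=1$ if $v$ is large, and otherwise
$$
\zeta_{R+1}(v)=\phi\Big(\lambda'q_v\sum_{x\text{ child of }v}\zeta_R(x)\Big).
$$
We claim that $y(v)\le\zeta_R(v)+\lambda'y(v^-)$, where $v^-$ is the parent of $v$. This is trivial if $R=0$ or $v$ is large. For small $v$, (7) and the inductive hypothesis give
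$$
\frac{y(v)}{1-y(v)}\le\lambda q_v\Big[\sum_x\zeta_R(x)+M\lambda'y(v)+y(v^-)\Big].
$$
Absorb the middle term on the left, which replaces $\lambda$ by at most $\lambda'$. The claim for $R+1$ follows from $\phi(x+x')\le\phi(x)+x'$.

Jensen's inequality gives $\mathbb E\zeta_{R+1}\le\Gamma(\mathbb E\zeta_R)$, so $\limsup_R\mathbb E\zeta_R\le u^+$. Since $\phi(x)\le x$, this yields (8). Applying Jensen's inequality to (7) at the root and using (1) gives
$$
h_d\le\lambda d\,\mathbb E[y(w)\mid D=d], \tag{9}
$$
and the first assertion follows. ∎

If $a>5/2$, then $\lambda'\nu_M\le\lambda^{c_0}$ for small $\lambda$, where $c_0=\frac12\min(1,2a-5)$. Since $u^+\le\bar m(M)+\lambda'\nu_Mu^+$ and $y_d\le h_d$, we obtain
$$
u^+\le2\bar m(M)\le C\lambda^{(2-\delta)(a-2)},\qquad y_d\le h_d\le2\lambda du^+\quad(d\le M). \tag{10}
$$

**Lemma 6.** *Let $a>5/2$ and $K=p\lambda^2n$. There is $S=e^{(1+o(1))K}$, where the $o(1)$ depends only on $\lambda$ and $\delta$, such that*
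$$
y(n,p)\le n\,\bar m(M)\sum_{r\ge1}\nu_M^{\,r-1}\min\{1,S\lambda'^{\,r}\}. \tag{11}
$$
*Twice this bound holds if one child is conditioned to have a given degree at most $\min(M,n)$.*

*Proof.* Let $U$ be the component of the root in the set formed by the root and the small vertices at depth less than $R$. Let $A$ and $G$ refer to the finite forest $U\setminus\{o\}$.

On the component of $v$, the function $f(w)=\lambda'^{\,{\rm dist}(v,w)}$ satisfies $f-\lambda Af\ge(1-2\lambda^\delta)\mathbf 1_v$. Hence
$$
G(v,w)\le\frac{\lambda'^{\,{\rm dist}(v,w)}}{1-2\lambda^\delta},\qquad \sum_wG(v,w)G(w,v)\le1+o(1). \tag{12}
$$

Run the dual inside $U$, and let $S_U<\infty$ be the expected time for which the root is occupied. For $v\ne o$, let $g_v$ be the probability that the dual from $v$ hits $o$. If $v$ lies in the branch of the child $w$, then $g_v\le\lambda G(v,w)\le\lambda'$. Put $N_t=\sum_{v\in\xi_t\setminus\{o\}}g_v$.

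If the root recovers at time $t$, the Harris inequality shows that it is never reoccupied with conditional probability at least
$$
\prod_{v\in\xi_t\setminus\{o\}}(1-g_v)\ge e^{-N_t/(1-\lambda')}.
$$
At most one recovery is final, so
$$
1\ge\mathbb E\int_0^\infty\mathbf 1\{o\in\xi_t\}\,e^{-N_t/(1-\lambda')}\,dt. \tag{13}
$$

The occupied root sends $p\lambda S_U$ arrows to each child on average. Trace each occupied vertex back to the last such arrow on its path. By (12),
$$
\mathbb E\int_0^\infty N_t\,dt\le p\lambda S_U\sum_{w\sim o,\ w\in U}\ \sum_vG(w,v)\,\lambda G(v,w)\le(1+o(1))KS_U .
$$
Apply Jensen's inequality in (13), under the probability measure $\mathbf 1\{o\in\xi_t\}\,dt\,d\mathbb P/S_U$. This gives $S_U\le S$, uniformly in $U$.

To survive, the dual must leave $U$. By the same decomposition and (12), it enters a given outer boundary vertex at depth $r$ from within $U$ with probability at most $\min\{1,S\lambda'^{\,r}\}$. The expected number of large vertices at depth $r$ whose non-root ancestors are all small is $n\nu_M^{r-1}\bar m(M)$. Boundary vertices at depth $R$ contribute at most $Sn\nu_M^{R-1}\lambda'^{\,R}$, which vanishes as $R\to\infty$. This proves (11).

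A conditioned child at most doubles these expected counts, since $\nu_M\ge1$. ∎

### A.4 Proof of Theorem 1

By Lemma 4 and monotonicity in $\lambda$, we have $u\ge u_1>0$ uniformly in $q$, for each fixed $\lambda$. Let $y_d^{(R)}(q)$ be the probability that the dual reaches depth $R$, given $D=d$. It is an average of hitting probabilities of finite Markov chains, so it is continuous in $q$ for the product topology.

Fix an integer $k$. The probability that $v_1,\dots,v_R$ all exist and have degree at most $k$ is at most $(1-\bar m(k))^R$. The first $v_j$ of degree above $k$ has an unexplored branch, to which Lemma 1 applies. Therefore
$$
0\le y_d^{(R)}-y_d\le(1-\bar m(k))^R+1-\phi\Big(\frac{\alpha\lambda ku_1}{1+\lambda}\Big).
$$
Let $R\to\infty$ and then $k\to\infty$. The convergence $y_d^{(R)}\to y_d$ is uniform, so $y_d$ is continuous in $q$. Since $1-y_d\ge1/(1+\lambda d)$, equation (1) shows that $h_d$ is continuous too.

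The map
$$
q_d\mapsto\min\{1,\max\{\alpha,\ q_d+\theta-h_d(q)\}\}
$$
is thus a continuous self-map of the compact convex set of profiles. By the Schauder–Tychonoff theorem it has a fixed point, and every fixed point satisfies (2). ∎

### A.5 Proof of Proposition 1

Put
$$
\Phi(x)=\sum_k\hat m_k\frac{q_kk}{1+q_kkx},
$$
so that (3) reads $\lambda\Phi(\lambda u_{\rm MF})=1$. The function $\Phi$ is decreasing, and $\Phi(x)\asymp x^{a-3}$ for small $x$, uniformly in $q$. Hence $u_{\rm MF}\asymp\lambda^{(a-2)/(3-a)}$. The terms with $1/x\le k\le2/x$ show that, for $\varepsilon\in(0,1)$ and small $x$,
$$
\Phi((1+\varepsilon)x)\le(1-c\varepsilon)\Phi(x). \tag{14}
$$
Since $a<5/2$, we have $\lambda=o(u_{\rm MF})$. We can also choose $\delta$ so that $\bar m(M)=o(u_{\rm MF})$.

Apply Lemma 1 to the top of a branch. This gives
$$
(1+\lambda)u\ge\sum_k\hat m_k\phi(\lambda q_kku)-\lambda u .
$$
As $u>0$, it follows that $\lambda\Phi(\lambda u)\le1+2\lambda$. By (14), $u\ge(1-o(1))u_{\rm MF}$.

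In the other direction, $u^+=\Gamma(u^+)\le\bar m(M)+\lambda'u^+\Phi(\lambda u^+)$. If $u^+\ge(1+\varepsilon)u_{\rm MF}$, division by $u^+$ and (14) give $1\le1-c\varepsilon+o(1)$, which is impossible. So $u^+\le(1+o(1))u_{\rm MF}$. Lemmas 1 and 5 complete the proof. ∎

### A.6 Proof of Proposition 2

Write $K=p\lambda^2n$. Let $\omega=2a-5-\sigma$ if $\sigma>2a-6$, and $\omega=2a-6-\sigma$ otherwise.

**Part (a).** For small $\delta$, (10) gives $u^+=o(\lambda)$. Apply Lemma 5.

**Part (b).** Here $n=O(\lambda^{-2}\ell^2)$, so $n\bar m(M)\le\lambda^{2a-6-a\delta}$.

If $\sigma>2a-6$, the sum in (11) is at most $2S\lambda'\le\lambda^{1-(1-\varepsilon)\omega+o(1)}$.

If $\sigma<2a-6$, split the sum at $r_0=\lceil\log S/\log(1/\lambda')\rceil$. Both parts are geometric, and their total is at most $C\nu^{r_0}\le\lambda^{-(1-\varepsilon)\omega+o(1)}$.

In either case,
$$
y(n,p)\le\lambda^{\sigma+\varepsilon\omega-a\delta+o(1)} .
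$$
This proves (b) for any $\eta\le\varepsilon\omega/2$, using any sufficiently small $\delta$. The conclusion also holds with a conditioned child as in Lemma 6.

**Part (c).** Choose $\tau\le\min(\varepsilon/7,1/15)$ with $(1-5\tau)(1+\varepsilon)\ge1+2\varepsilon/3$, and choose $\Delta$ with $\bar m(\Delta)\le\tau$. Reserve $n_1=\lceil\tau n\rceil\ge\tau K/\lambda^2$ children.

Except with probability $e^{-cn}$, at least $(1-3\tau)n$ of the remaining children have degree at most $\Delta$. They are unprotected, so they form a star with outward rate $p\lambda$ and return rate $\lambda$. For $T=e^{(1-5\tau)K}$, Lemma 2 gives
$$
\mathbb P(I<T)\le(1+6\tau)/K, \tag{15}
$$
including the exceptional event. The star is independent of the reserved branches and of the arrows into them. We now condition on $I\ge T$.

*Case 1: $\sigma>2a-6$.* Each reserved child is independently both good and hit with probability at least $\frac12u\min(1,\alpha\lambda T)$. By Lemma 4,
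$$
\tfrac12n_1u\min(1,\alpha\lambda T)\ge K\lambda^{o(1)}\min\{\lambda^{2a-6},\lambda^{\sigma-2\varepsilon\omega/3}\}\ge K\lambda^{\sigma-2\eta}
$$
for a small $\eta>0$. So no good child is hit with probability at most $\exp(-K\lambda^{\sigma-2\eta})$.

*Case 2: $\sigma<2a-6$.* Now $a>3$. The number $Z_j$ of descendants in generation $j$ of a branch has an offspring law that is at least two and has a finite $x\log x$ moment. The Kesten–Stigum theorem [17] states that $Z_j/\nu^j$ then has an almost surely positive limit. Thus $\mathbb P(Z_j\ge c\nu^j)\ge1/2$ for all $j$.

Take $r=\lceil(1+\varepsilon/2)\omega\ell/\log\nu\rceil$. Each reserved child independently has a good descendant at depth $r$ with probability at least $c\min(1,\nu^ru)$. By Lemma 4, none has one with probability at most
$$
\exp\big(-cn_1\min(1,\nu^ru)\big)\le\exp(-K\lambda^{\sigma-2\eta})
$$
for a small $\eta>0$.

If there is such a descendant, apply Lemma 3 to the path leading to it. We have $r\ell=(1+\varepsilon/2+o(1))K_\sigma$, whereas $\log T\ge(1+2\varepsilon/3)K/(1+\varepsilon)$ and $K\ge(1+\varepsilon)K_\sigma$. The descendant is therefore missed with probability at most $\exp(-e^{cK})$. This is smaller than any power of $\lambda$, because $K\ge c\ell^2$.

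If $\sigma=0$, all these failure probabilities are $o(1/K)$, uniformly in $n$. With (15) this gives $1-y(n,p)\le(1+7\tau)/K$. If $\sigma>0$, take $2\eta<\sigma$. Then $y(n,p)\ge c\lambda^{\sigma-2\eta}\ge\lambda^{\sigma-\eta}$. ∎

### A.7 Proofs of Theorem 3, Part 2, and Theorem 4

In both results $s<2a-3$. For small $\delta$, (10) gives $h_k<\theta$ for every fixed $k$. Hence, for any fixed $\Delta$ and small $\lambda$, all degrees up to $\Delta$ are unprotected in every equilibrium. We may therefore use all of Proposition 2 with $\sigma=0$.

**Theorem 3, Part 2.** Put $\hat u=\bar m(d_0/\alpha)=\lambda^{2a-4+o(1)}$ and $d^\dagger=\theta/(\lambda\hat u)$. Since $s>2a-5$, we have $d^\dagger\le\lambda^{-2+\kappa}$ for some $\kappa>0$.

Proposition 2(c) gives $y(k-1,q_k)\to1$ uniformly for $k\ge(1+\varepsilon)d_0/\alpha$. As $\varepsilon$ is arbitrary, $u\ge(1-o(1))\hat u$. Lemma 1 then shows that $q_d=\alpha$ for all $d\ge(1+\varepsilon)d^\dagger$.

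Now let $d\le d^\dagger$. Choose $\delta$ small relative to $\kappa$, $c_0$ and the exponent $\eta$ of Proposition 2(b). We bound the expectation in (9) according to the degree $k$ of the child $w$.

- For $k\le M$, (8) and (10) bound the contribution by $C(\lambda^{c_0}+\lambda^\kappa)u^+=o(\hat u)$.
- For $M<k\le(1-\varepsilon)d_0/\alpha$, we already know that $q_k=\alpha$. Re-root the tree at $w$, so that $o$ becomes a conditioned child of degree $d\le M$. Proposition 2(b), in its conditioned form, bounds the contribution by $\lambda^\eta\bar m(M)=o(\hat u)$.
- Larger degrees contribute at most $((1-\varepsilon)^{2-a}+o(1))\hat u$.

As $\varepsilon$ is arbitrary, $h_d\le(1+o(1))\lambda d\hat u$. Thus $q_d=1$ for $d\le(1-\varepsilon)d^\dagger$. ∎

**Theorem 4.** Seen from an edge, the tree consists of two independent branches. Hence $\mathbb E\sum_{w\sim o}f(o,w)=\mathbb E\sum_{w\sim o}f(w,o)$ for every nonnegative function $f$ of the tree and an oriented edge. With (7), this gives
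$$
y^{\rm avg}\le\lambda\sum_d dm_d\,y_d. \tag{16}
$$
If $D\le\Delta$, conditioning on the first event of the dual gives $y(o)\ge\frac{\lambda}{1+\lambda\Delta}\sum_{w\sim o}y(w)$. The same identity therefore yields
$$
y^{\rm avg}\ge\frac{\lambda}{1+\lambda\Delta}\sum_{d>d_0}dm_d\,\big(y_d-\bar m(\Delta)\big). \tag{17}
$$

It remains to evaluate $\sum_d\hat m_dy_d$. Degrees $d\le M$ contribute at most $C\lambda^{c_0}u^+$, by (10). Degrees $M<d\le(1-\varepsilon)d_0$ contribute at most $\lambda^\eta\bar m(M)$, by Proposition 2(b). For small $\delta$, both contributions are $o(\bar m(d_0))$. For $d\ge(1+\varepsilon)d_0/\alpha$, Proposition 2(c) gives $y_d\to1$ uniformly.

Finally, let $x=d/d_0\in[1+\varepsilon,(1-\varepsilon)/\alpha]$. We claim that $y_d-\theta_\infty/(\theta_\infty+x)\to0$ uniformly, where the fraction is read as $1$ if $\theta_\infty=\infty$.

- If $0<\theta_\infty<\infty$, this follows from (1) and Theorem 3, Part 1.
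- If $\theta_\infty=0$, either $q_d=\alpha$ and Proposition 2(b) applies, or $y_d\le h_d\le\theta$.
- If $\theta_\infty=\infty$, either $q_d=1$ and Proposition 2(c) applies, or $y_d\ge\phi(\alpha\theta)$.

The omitted intervals of degrees have $\hat m$-mass $O(\varepsilon)\bar m(d_0)$. A Riemann sum now shows that both $\sum_d\hat m_dy_d$ and $\sum_{d>d_0}\hat m_dy_d$ are asymptotic to $\Psi(\theta_\infty)\bar m(d_0)$. Insert this into (16) and (17), let $\Delta\to\infty$, and use $d^{\rm avg}\bar m(d_0)\sim C_md_0^{2-a}/(a-2)$. ∎
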